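# A Sharp Threshold for Propagation of Chaos in Leader-Follower Linear-Quadratic Graphon Games with Indefinite Control Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how negative the followers' control weight can be, for a given number $N$ of followers, in the leader-follower linear-quadratic graphon games of Chen and Shi. We assume constant coefficients, a leader with additive noise and a positive definite control weight, nonnegative state weights for the leader, and a uniformly solvable consistency equation. The followers' weight lies at distance $\tau=N^{-\gamma}$ above a critical value, at which their Riccati equation degenerates transversally in one direction.

If $\gamma<2/3$ and the discretization error is $o(1/\log N)$, the limiting equilibrium induces approximate Stackelberg-Nash equilibria that converge to it. For $\gamma>2/3$, suppose that the leader's control enters the followers' diffusion nondegenerately. Then no decentralized strategies with follower regret and leader energy of total at most $N^{1/3}$ converge to the limiting equilibrium uniformly in time. This holds for all initial states, with at most one exception on each line in a fixed direction. In an explicit example, the exact finite-player value of the leader exceeds the limiting value by the asymptotic factor $3\gamma/2$ when $\gamma>2/3$, and the largest gap over near-critical weights is asymptotic to $3/(2\log N)$.

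## 1 Introduction

Graphon mean field games describe large populations that interact through a network [3, 4]. Chen and Shi [2] added a leader, in the tradition of stochastic *linear-quadratic* (LQ) Stackelberg games [13]. In [1] they allowed indefinite control weights and diffusion terms depending on the leader's control. They proved that the limiting equilibrium yields an approximate equilibrium of the game with $N$ followers, with error of order $N^{-1/2}$ plus a discretization error. For indefinite LQ mean field games without a leader, Huang and Yang [8] obtained the rate $1/N$. Both results keep the weights fixed.

A stochastic LQ problem with controlled diffusion tolerates a negative control weight, but only down to a critical value [5, 6]. Above that value the cost is uniformly convex and the Riccati equation is solvable [7]. It is therefore natural to ask how far toward the critical value the finite-player approximation extends, and whether better strategies would extend it further. Known failures of convergence such as [11, 12] come from multiple equilibria. Here the limiting equilibrium is unique, and the leader's cost and control energy stay bounded.

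Let $\tau$ be the distance to the critical weight. The contributions of this paper are as follows.

(1) We show that the limiting leader moves the whole population by an amount of order one during a very short initial layer, at a cost of order $1/\log(1/\tau)$ (Proposition 4.2). This needs the nondegeneracy conditions of Assumption 4.2, and can fail for exceptional initial states.

(2) We prove a speed limit for every decentralized strategy profile of the finite game (Proposition 5.2). It shows that approximate equilibria cannot reproduce this layer when $\tau=N^{-\gamma}$ and $\gamma>2/3$ (Theorem 5.2).

(3) We prove that the approximation holds for $\gamma<2/3$ and a discretization error $o(1/\log N)$ (Theorem 5.1), so the exponent is sharp. Both theorems allow any state dimension and any graphon. Neither requires the leader's weight to be an eigenvector of the graphon.

(4) We solve a finite game exactly and show that the layer affects the leader's value. In this game the best convergence rate that is uniform in the weight is $1/\log N$ (Theorem 6.1).

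Several tools are classical. The square-root behavior in Section 2 is that of an impasse point [9], and the scalar indefinite Riccati equation was studied in [6]. Perturbing the control weight is a device of [7]. Impulsive limits are familiar from cheap control [10], and the auxiliary strategies of Section 5 come from [1]. To our knowledge, the threshold, the speed limit and the logarithmic law are new.

Section 2 treats the Riccati equation. Section 3 formulates the game, and Section 4 solves the limiting problem. Section 5 proves the two bounds, Section 6 gives the example, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

Write $|x|_Q^2=x^\top Qx$ and $L=\log(1/\tau)$. For a process $y$ on $[0,T]$, set
$$\|y_t\|_\Omega=(\mathbb E|y_t|^2)^{1/2},\quad \|y\|=\sup_t\|y_t\|_\Omega,\quad \|y\|_1=\int_0^T\|y_t\|_\Omega\,dt,\quad \|y\|_2^2=\mathbb E\int_0^T|y_t|^2dt.$$
Integrals without limits are over $[0,T]$. The constants $K,c>0$ and those in $O(\cdot)$ may depend on the data, but not on $N$, $\tau$ or the strategies.

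### 2.2 The Riccati equation near the critical weight

For constant matrices $A,B,C,D$ and symmetric $Q,R,F$, consider
$$\dot P+PA+A^\top P+C^\top PC+Q-\hat S^\top\hat R^{-1}\hat S=0,\qquad P_T=F, \tag{2.1}$$
where $\hat R=R+\tau I+D^\top PD$ and $\hat S=B^\top P+D^\top PC$. Set
$$\Theta=-\hat R^{-1}\hat S,\qquad \hat A=A+B\Theta,\qquad \hat C=C+D\Theta,\qquad \Lambda=\partial_\tau P.$$
A superscript indicates the value of $\tau$ when needed.

**Assumption 2.1 (Critical weight).** For $\tau=0$, equation (2.1) has a solution on $(0,T]$ with $\hat R^0>0$, which extends continuously to $t=0$. The kernel of $\hat R^0_0$ is spanned by a unit vector $v$. With $p=(\hat S^0_0)^\top v$, we have $\kappa:=p^\top Dv\ne0$.

**Remark 2.1.** In the scalar case, let $D\neq0$, $B+CD\ne0$, $Q\ge0$ and $F>0$. Then for every $T$ some $R<0$ satisfies Assumption 2.1. Indeed, for $R\in(-D^2F,0)$, the backward time that $P$ needs to reach $-R/D^2$ is
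$$\int_{-R/D^2}^F\frac{(R+D^2P)\,dP}{(B+CD)^2P^2-((2A+C^2)P+Q)(R+D^2P)}$$
if the denominator is positive on the whole interval, and is infinite otherwise. This time is continuous in $R$, with values in $(0,\infty]$, and tends to $0$ as $R\downarrow-D^2F$. It tends to $\infty$ as $R\uparrow0$, since for $R=0$ the equation is linear with a positive solution. So it equals $T$ for some $R$, and then $\kappa=(B+CD)DP^0_0\ne0$.

**Proposition 2.1.** *Under Assumption 2.1, there are $\tau_0\in(0,1/4]$ and $k_0,k_1,k_2>0$ with the following property. For $0<\tau\le\tau_0$, equation (2.1) has a solution on $[0,T]$ with $\hat R>0$ and $\Lambda\ge0$. With $\rho_t=\sqrt{t+k_0\tau}$,*
$$P_t=P^0_0+O(\rho_t),\qquad \hat R_t^{-1}=\frac{k_1}{\rho_t}vv^\top+O(1),\qquad \Lambda_t=\frac{k_2}{\rho_t}pp^\top+O(1). \tag{2.2}$$

*Proof.* Near the point $(P^0_0,0)$, let $\ell(P,\tau)$ be the least eigenvalue of $\hat R$. It is simple, so $\ell$ and $\ell\hat R^{-1}$ are smooth. Equation (2.1) reads $\dot P=U/\ell$ with $U$ smooth. At this point, $\ell\hat R^{-1}=vv^\top$, $U=pp^\top$ and $\partial_P\ell[U]=\kappa^2>0$. Taking $\ell$ as the independent variable gives the regular system
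$$\frac{dP}{d\ell}=\frac{U}{\partial_P\ell[U]},\qquad \frac{dt}{d\ell}=\frac{\ell}{\partial_P\ell[U]}.$$

Fix a small $t_1>0$. For small $|\tau|$, the solution on $[t_1,T]$ exists and is smooth in $\tau$. Continuing it by the regular system through $\ell=0$, we obtain
$$t=t_0(\tau)+\ell^2j(\ell,\tau),\qquad t_0(0)=0,\qquad j(0,0)=1/(2\kappa^2),$$
with $t_0$ and $j$ smooth. Put $y=\sqrt{t-t_0(\tau)}$. By the inverse function theorem, $P=\Psi(y,\tau)$ with $\Psi$ smooth near $(0,0)$, and $\ell=\sqrt2|\kappa|\,y\,(1+O(y+|\tau|))$. Hence
$$\Lambda=-\frac{t_0'(\tau)}{2y}\,\partial_1\Psi+\partial_2\Psi,\qquad \partial_1\Psi(0,0)=\frac{\sqrt2}{|\kappa|}pp^\top. \tag{2.3}$$

On the other hand, differentiating (2.1) gives
$$-\dot\Lambda=\Lambda\hat A+\hat A^\top\Lambda+\hat C^\top\Lambda\hat C+\Theta^\top\Theta,\qquad \Lambda_T=0. \tag{2.4}$$
Thus $\Lambda\ge0$, and (2.3) forces $t_0'(0)\le0$. If $t_0'(0)=0$, then $\Lambda^0$ is bounded. Since $\hat A^0$ is integrable, the trace of (2.4) then gives $\int|\Theta^0|^2<\infty$. This is impossible, because $|\Theta^0_t|^2\ge c/t$ near $0$.

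Therefore $k_0:=-t_0'(0)>0$. For small $\tau>0$ we have $t_0(\tau)<0$ and $y=\rho_t(1+O(\tau))$. The assertions follow. ∎

From now on $0<\tau\le\tau_0$. We shall use
$$\int_0^t\rho^{-1}\le2\sqrt t\le 2\rho_t,\qquad \int\rho^{-2}\asymp L,\qquad \int\rho^{-3}\le K\tau^{-1/2}.$$
In particular, $\hat A$ is bounded in $L^1$. Its fundamental matrix $\Phi$ and the inverse $\Phi^{-1}$ are therefore bounded uniformly in $\tau$.

## 3 Problem formulation

Let $G:[0,1]^2\to[0,1]$ be a graphon, let $w\ge0$ be a bounded weight with $\int_0^1w=1$, and let $x_0$ be a bounded initial profile. All three are Borel measurable. Set
$$z^u=\int_0^1G(u,u')X^{u'}du',\qquad M=\int_0^1w^uX^udu.$$
We call $e^u=(z^u,X^l)$ the *environment* of follower $u$. With $\beta$ denoting the leader's control, the states satisfy
$$\begin{aligned}dX^u&=\big(AX^u+B\alpha^u+f(e^u,\beta)\big)dt+\big(CX^u+D\alpha^u+g(e^u,\beta)\big)dW^u,& X^u_0&=x_0^u,\\ dX^l&=(A_lX^l+A_l'M+B_l\beta+b_l)\,dt+\sigma_l\,dW^l,& X^l_0&=x_0^l.\end{aligned} \tag{3.1}$$
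The costs are
$$\begin{aligned}J^u&=\tfrac12\mathbb E\Big[\int\big(|X^u-H_1e^u|_Q^2+|\alpha^u|^2_{R+\tau I}\big)dt+|X^u_T-H_2e^u_T|_F^2\Big],\\ J^l&=\tfrac12\mathbb E\Big[\int\big(|X^l-H_3M|_{Q_l}^2+|\beta|^2_{R_l}\big)dt+|X^l_T-H_4M_T|_{F_l}^2\Big].\end{aligned} \tag{3.2}$$

Controls are square integrable. The leader's control is adapted to the filtration $\mathcal F^l$ of $W^l$, and $\alpha^u$ is adapted to the filtration of $(W^l,W^u)$. The probability space is that of [1]. A bar denotes conditional expectation given $\mathcal F^l_T$, and $\tilde y=y-\bar y$. By the conditional exact law of large numbers [1, Theorem 2.1], we may replace $X^u$ by $\bar X^u$ in the definitions of $z$ and $M$.

**Assumption 3.1.** All coefficients are constant, $f$ and $g$ are affine, $R_l>0$, and $Q_l,F_l\ge0$.

This is the model of [1] with constant coefficients and a leader with additive noise and standard weights. The term $h^{f,3}\beta$ in the followers' cost in [1] is removed by using $\alpha^u-h^{f,3}\beta$ as the control. The key coefficient is $\Sigma:=\partial_\beta g$, which equals $\sigma^{f,5}+\sigma^{f,2}h^{f,3}$ in the notation of [1]. Set
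$$q=k_1\Sigma^\top P^0_0Dv.$$

## 4 Solution of the limiting problem

### 4.1 The followers' problem

Fix an initial state $x$, a leader control $\beta$, and an $\mathcal F^l$-adapted, mean-square continuous environment $e$. Let $\mathcal J_\tau(\alpha;x,e,\beta)$ be the cost of one follower with these data. Define $\varphi$ by
$$\varphi_t=\mathbb E\Big[-FH_2e_T+\int_t^T\big(\hat A^\top\varphi+Pf+\hat C^\top Pg-QH_1e\big)\,dt'\,\Big|\,\mathcal F^l_t\Big]. \tag{4.1}$$
Completion of squares gives
$$\mathcal J_\tau(\alpha)=\min\mathcal J_\tau+\tfrac12\mathbb E\int\big|\alpha+\hat R^{-1}(\hat SX+B^\top\varphi+D^\top Pg)\big|^2_{\hat R}\,dt. \tag{4.2}$$
Let $\alpha_\tau[x,e,\beta]$ be the unique minimizer. The conditional mean $m=m[x,e,\beta]$ of the optimal state solves
$$\dot m=\hat Am-B\hat R^{-1}(B^\top\varphi+D^\top Pg)+f,\qquad m_0=x. \tag{4.3}$$

For an arbitrary control, let $\sigma=CX+D\alpha+g$. Then $\bar X$ and $\bar\sigma$ depend only on $\bar\alpha$, and
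$$d\tilde X=(A\tilde X+B\tilde\alpha)\,dt+(C\tilde X+D\tilde\alpha+\bar\sigma)\,dW,\qquad \tilde X_0=0.$$
The cost $\mathcal J_\tau(\alpha)$ is the sum of a function of $\bar\alpha$ and $\frac12\mathcal Q_\tau(\tilde\alpha)$, where
$$\mathcal Q_\tau(\tilde\alpha):=\mathbb E\Big[\int\big(|\tilde X|^2_Q+|\tilde\alpha|^2_{R+\tau I}\big)dt+|\tilde X_T|_F^2\Big]=\mathbb E\int\big(|\bar\sigma|^2_{P}+|\tilde\alpha-\Theta\tilde X|^2_{\hat R}\big)dt. \tag{4.4}$$
The last equality is Itô's formula for $|\tilde X|_P^2$. The cross terms with $\bar\sigma$ vanish because $\tilde X$ and $\tilde\alpha$ have conditional mean zero.

**Proposition 4.1 (Estimates for one follower).** *Let Assumptions 2.1 and 3.1 hold, and put $Z=1+|x|+\|e\|+\|\beta\|_2$.*

*(1) We have*
$$\|m\|+\|\varphi\|\le K\Big(|x|+\|e_T\|_\Omega+\int\rho_t^{-1}\big(1+\|e_t\|_\Omega+\|\beta_t\|_\Omega\big)dt\Big)\le K\sqrt L\,Z.$$
*For the linear part of the map $(x,e,\beta)\mapsto(m,\varphi)$, the constant $1$ can be omitted.*

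*(2) $\|\alpha_\tau[x,e,\beta]\|_2^2\le K\tau^{-3/2}Z^2$.*

*(3) The control $\alpha_\tau[x,e,\beta]$ is $K\|e-e'\|^2$-optimal for the data $(x,e',\beta)$.*

*Proof.* (1) All coefficients in (4.1) and (4.3) are $O(1/\rho)$. Apply Gronwall's inequality, and then the Cauchy-Schwarz inequality.

(2) The optimal control has $\tilde\alpha=\Theta\tilde X$. By (2.4) and Itô's formula, $\|\tilde\alpha\|_2^2=\mathbb E\int|\bar\sigma|^2_\Lambda$. By (1),
$$\|\bar\alpha_t\|_\Omega+\|\bar\sigma_t\|_\Omega\le K\rho_t^{-1}\big(\sqrt L\,Z+\|\Sigma\beta_t\|_\Omega\big).$$
Hence
$$\|\alpha\|_2^2\le K\int\rho_t^{-3}\big(LZ^2+\|\Sigma\beta_t\|_\Omega^2\big)dt\le K\tau^{-1/2}LZ^2+K\tau^{-3/2}\|\Sigma\beta\|_2^2. \tag{4.5}$$

(3) The difference of the two optimal controls is optimal for the data $(0,e-e',0)$, with the constant terms of $f$ and $g$ removed. Since the cost is quadratic, the excess cost in question equals the excess cost of the zero control in that problem. By (4.2) and (1), this is at most $K\|e-e'\|^2\int\rho^{-1}$. ∎

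Let $\mathbb B$ be the Banach space of bounded Borel families $\mu=(\mu^u)$ of $\mathcal F^l$-adapted, mean-square continuous processes, with norm $\sup_u\|\mu^u\|$. Given $\mu$ and $\beta$, form $z$ and $M$ from $\mu$, and solve for $X^l$. The followers' Nash equilibria correspond to the solutions of $\mu^u=m[x_0^u,e^u,\beta]$. This consistency equation has the form
$$\mu=\Gamma_\tau\mu+\phi_\tau(\beta), \tag{4.6}$$
with $\Gamma_\tau$ linear and $\phi_\tau$ affine. Proposition 4.1(1) gives
$$\|\Gamma_\tau\mu\|_{\mathbb B}\le K\sup_u\Big(\|\mu^u_T\|_\Omega+\int\rho_t^{-1}\|\mu^u_t\|_\Omega\,dt\Big). \tag{4.7}$$

**Assumption 4.1 (Uniform solvability).** The operator $I-\Gamma_\tau$ is invertible on $\mathbb B$, and its inverse is bounded uniformly in $0<\tau\le\tau_0$.

This holds for every graphon if the coefficients of $e$ in (3.1) and (3.2) are small, since then $\|\Gamma_\tau\|\le1/2$. Under Assumption 4.1,
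$$\|\mu\|_{\mathbb B}+\|X^l\|\le K\big(1+\sqrt L\,\|\beta\|_2\big). \tag{4.8}$$

### 4.2 The leader's problem

Substituting the followers' response gives a quadratic functional $J^l(\beta)$ with Hessian at least $R_l$. It has a unique minimizer $\hat\beta$. Since $J^l(0)\le K$, both $J^l(\hat\beta)$ and $\|\hat\beta\|_2$ are bounded uniformly in $\tau$.

**Assumption 4.2 (Nondegeneracy).** The matrices $B$ and $D$ have full column rank, and $q\ne0$. Moreover, if all constant terms, $\sigma_l$ and $x_0^l$ are set to zero and $x_0\equiv Bv$, then $J^l(0)\ge c$ uniformly in $\tau$.

The last condition says that a common shift of the followers by $Bv$ matters to the leader. It holds whenever $Q_lH_3Bv\neq0$, because in that system $M_t=Bv+O(\sqrt t)$ and $X^l_t=O(t)$.

The *game with shift $s\in\mathbb R$* is obtained by adding $sBv$ to every follower's initial state. Constants may depend on $s$.

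**Proposition 4.2 (The initial layer).** *Let Assumptions 2.1, 3.1, 4.1 and 4.2 hold. There are numbers $\zeta_\tau(s)$, bounded in $\tau$ and affine in $s$, whose slope tends to $1$ as $\tau\to0$. For each $\delta\in(0,1)$, the equilibrium of the game with shift $s$ satisfies*
$$\mathbb EM_{\tau^\delta}-M_0=-(1-\delta)\,\zeta_\tau(s)\,Bv+o(1)\qquad(\tau\to0). \tag{4.9}$$

*Proof.* **Step 1: Reduction to deterministic controls.** Take expectations in (4.1), (4.3), (4.6) and the leader's state equation. Since the leader's noise is additive, the expected states depend on $\beta$ only through $\mathbb E\beta$. The centered states depend only on $\beta-\mathbb E\beta$. The cost splits accordingly, and $\mathbb E\hat\beta$ minimizes
$$\int|\beta|_{R_l}^2\,dt+|\mathcal O(\beta)|^2$$
over deterministic $\beta$. Here
$$\mathcal O(\beta)=\Big(Q_l^{1/2}\,\mathbb E[X^l_\cdot-H_3M_\cdot],\ F_l^{1/2}\,\mathbb E[X^l_T-H_4M_T]\Big)$$
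takes values in the product of $L^2(0,T)$ and a Euclidean space.

**Step 2: The singular part of the response.** For deterministic $\beta$, set $\chi_t=\int_0^t\rho^{-1}q^\top\beta$. We claim that
$$\mathcal O(\beta)=\mathsf o+(s-\chi_T)\,\mathsf m+\mathsf K\beta,\qquad |\mathsf o|\le K,\quad c\le|\mathsf m|\le K,\quad |\mathsf K\beta|\le K\|\beta\|_1, \tag{4.10}$$
with $\mathsf K$ linear. Here $\mathsf o$ is the output for $s=0$ and $\beta=0$, and $\mathsf m$ is the output of the system in Assumption 4.2. Only the bound on $\mathsf K$ needs proof.

Put $\omega_t=\int_t^T\rho^{-1}|\beta|$. The inequalities of Minkowski and $\int_0^t\rho^{-1}\le2\rho_t$, with Fubini's theorem, give
$$\int\rho^{-1}\omega+\|\omega\|_2\le K\|\beta\|_1. \tag{4.11}$$
Let $m$ be the linear part of $\phi_\tau(\beta)$. Its adjoint process satisfies $|\varphi_t|\le K(\|\beta\|_1+\omega_t)$. By (2.2), (4.3) and (4.11),
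$$\dot m=\hat Am-Bv\,\dot\chi+\psi,\qquad m_0=0,\qquad \|\psi\|_1\le K\|\beta\|_1.$$
The function $y_t=m_t+\chi_T\Phi_tBv-(\chi_T-\chi_t)Bv$ therefore solves
$$\dot y=\hat Ay+(\chi_T-\chi_t)\hat ABv+\psi,\qquad y_0=0.$$
Since $|\chi_T-\chi_t|\le K\omega_t$, we get $\|y\|\le K\|\beta\|_1$.

Thus $m=-\chi_T\Phi Bv+m'$, where $|m'_t|\le K(\|\beta\|_1+\omega_t)$. The first term contributes $-\chi_T\mathsf m$ to the output. For the second, write
$$(I-\Gamma_\tau)^{-1}m'=m'+(I-\Gamma_\tau)^{-1}\Gamma_\tau m'.$$
By (4.7) and (4.11), this is $O(\|\beta\|_1)$ both in $L^2(0,T)$ and at time $T$, uniformly in $u$. The corresponding part of $X^l$ is also $O(\|\beta\|_1)$. This proves (4.10).

**Step 3: The optimal control.** Let $\beta=\mathbb E\hat\beta$ and $\lambda=\langle\mathcal O(\beta),\mathsf m\rangle$. The adjoint $\mathsf K^*$ maps boundedly into $L^\infty$, so the first-order condition gives
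$$R_l\beta_t=\lambda q/\rho_t+O(|\mathcal O(\beta)|).$$
Consequently,
$$\chi_t=\zeta_\tau(s)\,\frac{\int_0^t\rho^{-2}}{\int_0^T\rho^{-2}}+O\big(|\mathcal O(\beta)|\sqrt t\big),\qquad \zeta_\tau(s):=\lambda\,q^\top R_l^{-1}q\int_0^T\rho^{-2}. \tag{4.12}$$
Since $|\mathcal O(\beta)|+\|\beta\|_2\le K$ and $|\mathsf m|\ge c$, equation (4.10) bounds $\chi_T$, and hence $\zeta_\tau(s)$.

The minimizer is affine in $s$, and so is $\zeta_\tau$. Its slope is the value of $\zeta$ in the problem with $\mathsf o=0$ and $s=1$. In that problem, test with the multiple of $q/\rho$ for which $\chi_T=1$. This control has $\|\beta\|_2^2+\|\beta\|_1\le K/L$, so the minimum is at most $K/L$. The minimizer therefore satisfies $|\mathcal O(\beta)|+\|\beta\|_2\le KL^{-1/2}$. Now (4.10) gives $\chi_T\to1$, and (4.12) shows that the slope tends to $1$.

**Step 4: The displacement.** Integrate (4.3) against $w$, and use (2.2), (4.8) and Proposition 4.1(1). This gives
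$$\mathbb EM_t-M_0=-\chi_tBv+O(\sqrt{tL}).$$
At $t=\tau^\delta$, the ratio of integrals in (4.12) tends to $1-\delta$. ∎

## 5 Propagation of chaos

### 5.1 Finite-player game

The game with $N$ followers is given by (3.1) and (3.2) with the following changes. The Brownian motions $W^l,W^1,\dots,W^N$ are mutually independent. The leader's state and control are $X^0$ and $\alpha^0$. The aggregates are
$$\upsilon^i=\frac1N\sum_jG_{ij}X^j,\qquad \upsilon^0=\frac1N\sum_jw_jX^j,$$
and the environments are $e^i=(\upsilon^i,X^0)$. We assume $0\le G_{ij}\le1$, and that the weights $w_j$ and initial states $x^j$ are uniformly bounded.

A profile $\alpha=(\alpha^0,\dots,\alpha^N)$ is *decentralized* if $\alpha^0$ is adapted to $W^l$ and $\alpha^i$ to $(W^l,W^i)$. As in [1], deviations are decentralized too.

A superscript $[i]$ denotes the average of a limiting quantity over $I_i=(\frac{i-1}N,\frac iN]$. Let $G_N$ and $w^N$ be the step functions defined by $G_{ij}$ and $w_j$. The discretization error is
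$$\Delta_N=\max_i\Big\{N\int_{I_i}\int_0^1|G-G_N|+|x^i-x_0^{[i]}|\Big\}+\int_0^1|w-w^N|.$$
We measure a profile by the followers' regret and by its distance from the limiting equilibrium:
$$\varepsilon(\alpha)=\max_{i\geq1}\Big\{J^i(\alpha)-\inf_{\alpha'}J^i(\alpha';\alpha^{-i})\Big\},\qquad \eta(\alpha)=\max_{i\geq1}\|e^i-e^{[i]}\|^2+\|\upsilon^0-M\|^2.$$
The norm in $\eta$ is weaker than the norm $\mathbb E\sup_t|\cdot|^2$ of [1, Proposition 5.8]. Our lower bound therefore applies to that norm as well.

### 5.2 The threshold

For a leader control $\beta$, let $e$ be the limiting environment induced by $\beta$. Let $\alpha^N(\beta)$ be the profile with $\alpha^0=\beta$ and $\alpha^i=\alpha_\tau[x^i,e^{[i]},\beta]$.

**Theorem 5.1 (Upper bound).** *Let Assumptions 2.1, 3.1 and 4.1 hold, and put*
$$\epsilon_N=L^2\Big(\Delta_N^2+\frac1{N\tau^{3/2}}\Big).$$
*If $\epsilon_N$ is smaller than a suitable constant, then*

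*(1) $\varepsilon(\alpha^N(\beta))\le K\epsilon_N(1+\|\beta\|_2^2)$ for every $\beta$;*

*(2) $\eta(\alpha^N(\hat\beta))\le K\epsilon_N$;*

*(3) $J^0(\alpha^N(\hat\beta))\le\inf_\beta J^0(\alpha^N(\beta))+K\epsilon_N$.*

*In particular, $\epsilon_N\to0$ if $\tau=N^{-\gamma}$ with $0<\gamma<2/3$ and $\Delta_N\log N\to0$.*

The bound in (1) is uniform on bounded sets of leader controls. Definition 5.2 of [1] asks for uniformity over all leader controls, which we do not claim.

Under Assumption 4.2, let $B^+$ be a left inverse of $B$, and define $\pi^\top=p^\top DB^+$. Then $\pi^\top Bv=\kappa$.

**Theorem 5.2 (Lower bound for all strategies).** *Let Assumptions 2.1, 3.1, 4.1 and 4.2 hold, and let $\tau=N^{-\gamma}$ with $\gamma>2/3$. In the game with shift $s$, define*
$$\mathcal E_N(s)=\inf\big\{\eta(\alpha):\ \alpha\text{ decentralized},\ \varepsilon(\alpha)+\|\alpha^0\|_2^2\le N^{1/3}\big\},$$
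*with $\inf\emptyset=\infty$. Then, for all $s,s'\in\mathbb R$,*
$$\liminf_{N\to\infty}\big(\mathcal E_N(s)+\mathcal E_N(s')\big)\ge\frac{\kappa^2}{8|\pi|^2}\Big(1-\frac2{3\gamma}\Big)^2(s-s')^2.$$
*In particular, $\mathcal E_N(s)\to0$ for at most one $s$, however the finite networks are chosen.*

### 5.3 Proofs

For a decentralized profile, set
$$b=1+\max_j\|e^j\|^2+\|\alpha^0\|_2^2,\qquad a_i=b+\|\alpha^i\|_2^2.$$
The first step shows that a follower's influence on its own environment amounts to a change of order $1/N$ in its control weight.

**Proposition 5.1 (Removing one follower).** *Let Assumption 3.1 hold. There is $K_1\ge1$ with the following property. For large $N$ and each $i\ge1$, there are an $\mathcal F^l$-adapted environment $\check e^i$ and a number $\mathsf c_i$ such that $\|\check e^i-\bar e^i\|^2\le Ka_i/N^2$ and, for every deviation $\alpha'$,*
$$\big|J^i(\alpha';\alpha^{-i})-\mathsf c_i-\mathcal J_\tau(\alpha';x^i,\check e^i,\alpha^0)\big|\le\frac{K_1}N\big(a_i+\|\alpha'\|_2^2\big). \tag{5.1}$$

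*Proof.* Delete $X^i$ from all the aggregates and keep the other controls. The resulting environment $e^{-i}$ of follower $i$ is independent of $W^i$ and does not depend on that follower's control.

Compare the two systems for any control of follower $i$. Gronwall's inequality, applied to the largest mean-square difference of the other states, gives
$$\|e^i-e^{-i}\|\le\frac KN\|X^i\|. \tag{5.2}$$
For the given profile, $\|X^i\|^2\le Ka_i$. Hence $\|e^i-e^{-i}\|^2\le Ka_i/N^2$ and $\|e^{-i}\|^2\le Ka_i$.

For a deviation $\alpha'$, the standard SDE estimate and (5.2) give $\|X^i\|^2\le K(a_i+\|\alpha'\|_2^2)$ when $N$ is large. Replacing $e^i$ by $e^{-i}$ therefore changes the state and the environment by at most $KN^{-1}(a_i+\|\alpha'\|_2^2)^{1/2}$. It changes the cost by at most the right side of (5.1).

Finally, let $\check e^i=\mathbb E[e^{-i}\mid\mathcal F^l_T]$. The states in the environments $e^{-i}$ and $\check e^i$ differ by the solution of a linear SDE forced by $e^{-i}-\check e^i$. This solution does not depend on $\alpha'$. Both it and its forcing have conditional mean zero given $(W^l,W^i)$. The cross terms in the cost vanish, so the two costs differ by a constant $\mathsf c_i$. ∎

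Since $e^{[i]}$ is $\mathcal F^l$-adapted, it follows that
$$\|\check e^i-e^{[i]}\|^2\le K(\eta+a_i/N^2),\qquad \|\check e^i\|^2\le2b+Ka_i/N^2. \tag{5.3}$$

Below, $X^{*i}$ is the state of follower $i$ under the controls $\alpha^i,\alpha^0$ in the environment $e^{[i]}$. These processes are conditionally independent given $\mathcal F^l_T$.

*Proof of Theorem 5.1.* Fix $\beta$, and measure $\eta$ against the limiting quantities induced by $\beta$. Put $\mathsf b=1+\|\beta\|_2^2$ and $\delta_N=\mathsf b\,\epsilon_N/L$. By (4.8) and Proposition 4.1(2),
$$\|\alpha^i\|_2^2+\|X^{*i}\|^2\le KL\tau^{-3/2}\mathsf b\le KN\delta_N.$$
Since $m$ is affine in its data, $\|\bar X^{*i}-\mu^{[i]}\|\le K\Delta_N$. Also,
$$\frac1N\sum_jG_{ij}\mu^{[j]}-z^{[i]}=N\int_{I_i}(G_N-G)\mu\,du$$
has norm at most $\Delta_N\|\mu\|_{\mathbb B}$. Conditional independence now gives
$$\Big\|\frac1N\sum_jG_{ij}X^{*j}-z^{[i]}\Big\|^2+\Big\|\frac1N\sum_jw_jX^{*j}-M\Big\|^2\le K\delta_N.$$
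The states $X^j$ and $X^{*j}$ use the same control processes, so the equation for their difference has coefficients independent of $\tau$. Gronwall's inequality yields $\eta\le K\delta_N$. This proves (2), and shows that $a_i\le KN\delta_N$.

Let $\mathsf V(\tau)=\min\mathcal J_\tau(\cdot\,;x^i,\check e^i,\beta)$, and let $\tau'=\tau-2K_1/N$. Smallness of $\epsilon_N$ gives $\tau'\ge\tau/2$. By (5.1), (5.3) and Proposition 4.1(3),
$$J^i(\alpha)-\mathsf c_i\le\mathsf V(\tau)+K\delta_N,\qquad \inf_{\alpha'}J^i(\alpha';\alpha^{-i})-\mathsf c_i\ge\mathsf V(\tau')-K\delta_N.$$
Testing with the minimizer for $\tau'$ gives
$$\mathsf V(\tau)-\mathsf V(\tau')\le\frac{K_1}N\big\|\alpha_{\tau'}[x^i,\check e^i,\beta]\big\|_2^2\le K\delta_N.$$
This proves (1).

The difference $J^0(\alpha^N(\beta))-J^l(\beta)$ is a quadratic polynomial in $\beta$. By (4.8) and the bound on $\eta$, its absolute value is at most $K\sqrt{\epsilon_N}\,(1+\|\beta\|_2^2)$. Its Hessian, and its gradient at $\hat\beta$, are therefore $O(\sqrt{\epsilon_N})$. For small $\epsilon_N$, the functional $J^0(\alpha^N(\cdot))$ is uniformly convex with gradient $O(\sqrt{\epsilon_N})$ at $\hat\beta$. This proves (3). ∎

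**Remark 5.1.** If $\Sigma=0$, the last term of (4.5) disappears. The same proof then works with $\tau^{1/2}/L$ in place of $\tau^{3/2}$, provided $N\tau$ is large, and so covers every $\gamma<1$. The threshold $2/3$ is thus due to the leader's control in the followers' diffusion.

We turn to the lower bound. A follower can move quickly only by taking on noise. Near the critical weight, a nearly optimal follower then amplifies this noise, and the amplified noise appears in the aggregate.

**Proposition 5.2 (Speed limit).** *Let Assumptions 2.1, 3.1, 4.1 and 4.2 hold. There is $h_0>0$ such that, for every decentralized profile and every $h$ with $\tau+2K_1/N\le h\le h_0$,*
$$\big|\pi^\top(\mathbb E\upsilon^0_h-\upsilon^0_0)\big|^2\le K\Big(\varepsilon\,h^{1/2}+N\eta\,h^{3/2}+h\big(L+\|\alpha^0\|_2^2\big)\Big). \tag{5.4}$$

*Proof.* We may assume that $\varepsilon<\infty$. Take $h_0\le\min(T,\tau_0/2)$ small, which also makes $N$ large. Fix $i$ and write $\alpha=\alpha^i$. Let $X$ and $\sigma$ be the state and diffusion coefficient produced by $\alpha$ with the data $(x^i,\check e^i,\alpha^0)$.

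**Step 1: Comparison of weights.** Keep $\bar\alpha$ fixed. By (4.4), the minimum of $\mathcal Q_h$ is $\mathcal V_h:=\mathbb E\int|\bar\sigma|^2_{P^h}$. Let $\tilde\alpha'$ attain it, and use the deviation $\bar\alpha+\tilde\alpha'$. By (5.1),
$$\mathcal Q_\tau(\tilde\alpha)\le\mathcal Q_\tau(\tilde\alpha')+2\varepsilon+\frac{2K_1}N\big(4a_i+\|\tilde\alpha'\|_2^2\big)\le\mathcal V_h+2\varepsilon+4ha_i.$$
Therefore
$$\mathcal Q_h(\tilde\alpha)\le\mathcal Q_{2h}(\tilde\alpha)\le\mathcal V_h+2\varepsilon+6ha_i. \tag{5.5}$$

**Step 2: The variance bounds the energy.** Let $\nu=\tilde\alpha-\Theta^h\tilde X$. By (4.4) and (5.5),
$$\mathbb E\int|\nu|^2_{\hat R^h}\le2\varepsilon+6ha_i.$$
Since $(\hat R^h)^{-1}$ is bounded in $L^1$, we get $\mathbb E(\int|\nu|)^2\le K(\varepsilon+ha_i)$. The equation $d\tilde X=(\hat A^h\tilde X+B\nu)\,dt+\sigma\,dW^i$ gives
$$\int(\Phi^h)^{-1}\sigma\,dW^i=(\Phi^h_T)^{-1}\tilde X_T-\int(\Phi^h)^{-1}B\nu\,dt.$$
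By Itô's isometry,
$$\|\sigma\|_2^2\le K\big(\mathbb E|\tilde X_T|^2+\varepsilon+ha_i\big).$$

As $D$ is injective, $\alpha$ is a linear function of $\sigma-CX-g$. Substituting this into the state equation and using Gronwall's inequality, we obtain
$$\|\alpha\|_2^2\le K\big(\|\sigma\|_2^2+b+\|\check e^i\|^2\big).$$
Put $\mathsf v_i=\mathbb E|\tilde X^{*i}_T|^2$. By (5.3),
$$\mathbb E|\tilde X_T|^2\le2\mathsf v_i+K(\eta+a_i/N^2).$$
Combine these three estimates. Since $N^{-2}\le h\le h_0$, the terms containing $a_i$ can be absorbed, and
$$a_i\le K(\mathsf v_i+\varepsilon+\eta+b). \tag{5.6}$$

**Step 3: The energy bounds the displacement.** Since $\mathcal V_{2h}\le\mathcal Q_{2h}(\tilde\alpha)$, inequality (5.5) gives
$$\mathcal V_{2h}-\mathcal V_h\le2\varepsilon+6ha_i.$$
By (2.2) and $\Lambda\ge0$,
$$\mathcal V_{2h}-\mathcal V_h=\int_h^{2h}\mathbb E\int_0^T|\bar\sigma_t|^2_{\Lambda^{\tau'}_t}\,dt\,d\tau'\ge c\sqrt h\ \mathbb E\int_0^h|p^\top\bar\sigma_t|^2dt-Kha_i.$$
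The Cauchy-Schwarz inequality now yields
$$\Big|\int_0^hp^\top\mathbb E\sigma_t\,dt\Big|^2\le K\big(\varepsilon h^{1/2}+a_ih^{3/2}\big).$$

Both this integral and $\pi^\top(\mathbb EX^i_h-x^i)$ equal $p^\top D\int_0^h\mathbb E\alpha_t\,dt$, up to errors $O(h\sqrt{a_i}+\sqrt{hb})$. The errors come from the state, the environment and $\alpha^0$ in (3.1). Hence
$$\big|\pi^\top(\mathbb EX^i_h-x^i)\big|^2\le K\big(\varepsilon h^{1/2}+a_ih^{3/2}+hb\big). \tag{5.7}$$

**Step 4: Averaging.** We have $\|X^i-X^{*i}\|^2\le K\eta$. Thus $\frac1N\sum_iw_iX^{*i}_T$ lies within mean-square distance $K\eta$ of $M_T$, which is $\mathcal F^l_T$-measurable. By conditional independence,
$$\frac1{N^2}\sum_iw_i^2\mathsf v_i\le K\eta. \tag{5.8}$$
Multiply (5.7) by $w_i^2/N$ and sum over $i$. By the Cauchy-Schwarz inequality, this sum bounds the left side of (5.4). Insert (5.6) and (5.8). Finally use $b\le K(L+\eta+\|\alpha^0\|_2^2)$, which follows from (4.8), and $h\le Nh^{3/2}$. ∎

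*Proof of Theorem 5.2.* Choose $\vartheta$ with $2/3<\vartheta<\min(\gamma,1)$, and put $h=N^{-\vartheta}=\tau^{\vartheta/\gamma}$. For large $N$, Proposition 5.2 applies. Uniformly over the profiles in the definition of $\mathcal E_N(s)$, it gives
$$|\pi^\top(\mathbb E\upsilon^0_h-\upsilon^0_0)|\le o(1)\,(1+\sqrt\eta).$$
At each time, $|\mathbb E\upsilon^0_t-\mathbb EM_t|\le\sqrt\eta$. Comparing with (4.9), we obtain
$$|\kappa|\,(1-\vartheta/\gamma)\,|\zeta_\tau(s)|\le\big(2|\pi|+o(1)\big)\sqrt{\mathcal E_N(s)}+o(1).$$
Add the same inequality for $s'$, and use $\zeta_\tau(s)-\zeta_\tau(s')\to s-s'$. Then square and let $\vartheta\downarrow2/3$. ∎

## 6 A special case: the exact Stackelberg value

Let $T=\log2-\frac12$, $r=-\frac12+\tau$ and $w\equiv1$. Let $G$ be the complete bipartite graphon on the two halves of $[0,1]$. For even $N$, take the corresponding complete bipartite graph, so that $\Delta_N=0$. Consider
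$$dX^u=\alpha^u\,dt+(\alpha^u+\beta)\,dW^u,\qquad X^u_0=1,$$
$$J^u=\tfrac12\mathbb E\Big[r\int|\alpha^u|^2dt+|X^u_T+2z^u_T|^2\Big],\qquad J^l=\tfrac12\mathbb E\Big[\int\beta^2dt+M_T^2\Big].$$
The leader's state is identically zero. Let $V(\tau)$ be the leader's limiting value. Let $V_N(\tau)$ be its exact Stackelberg value in the finite game with decentralized strategies.

**Theorem 6.1.** *This game satisfies Assumptions 2.1, 3.1, 4.1 and 4.2. For every even $N$, every $0<\tau\le\tau_0$ and every leader control, the finite game has a unique decentralized Nash response. Uniformly in $N$ and $\tau$,*
$$\frac1{V(\tau)}=\log\frac1\tau+O(1),\qquad \frac1{V_N(\tau)}=\log\frac1{\tau+N^{-2/3}}+O(1). \tag{6.1}$$
*Moreover:*

*(1) if $\tau=N^{-\gamma}$ with $\gamma>0$, then $V_N/V\to\max(1,3\gamma/2)$;*

*(2) $\displaystyle\sup_{0<\tau\le\tau_0}\big(V_N(\tau)-V(\tau)\big)\sim\frac3{2\log N}$;*

*(3) in the finite game, $\hat\beta$ costs the leader $V(\tau)$ plus a term of exact order $1/(N\tau^{3/2}L^2)$;*

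*(4) if $\tau=N^{-\gamma}$ with $\gamma>2/3$, then $\liminf_N\mathcal E_N(0)\ge\frac18\big(1-\frac2{3\gamma}\big)^2$.*

*Proof.* The Riccati equation is $\dot P=P^2/(r+P)$ with $P_T=1$. Its solution is given by
$$\log P_t-r/P_t=t-T-r.$$
For $\tau=0$ this gives $P_0=\frac12$. So Assumption 2.1 holds with $v=1$ and $\kappa=p=\pi=\frac12$, and $q\ne0$. For $\tau>0$ we have $\frac12\le P\le1$ and $\hat R_0\asymp\sqrt\tau$.

Put $\theta=P/\hat R$. Then
$$\theta\,dt=d\log P,\qquad \theta^2dt=d\log\hat R,\qquad \hat R^{-1}dt=-d(1/P). \tag{6.2}$$
By (4.1) and (4.3), $\Gamma_\tau\mu$ depends only on $\mu_T$, and
$$(\Gamma_\tau\mu)^u_T=-\int\dot P_t\,\mathbb E[2z^u_T\mid\mathcal F^l_t]\,dt.$$
The map on terminal values has norm at most $1-P_0\le\frac12$. This proves Assumption 4.1.

In the finite game, $\upsilon^i$ does not depend on $\alpha^i$. Follower $i$ therefore responds optimally to $\bar\upsilon^i$, and the conditional means in any Nash equilibrium solve (4.6). Hence the Nash response is unique and coincides with the limiting one.

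Conditioning on the followers' Brownian motions turns the response to $\beta$ into the response to $\mathbb E\beta$. By Jensen's inequality, it suffices to consider deterministic $\beta$.

Write $M=M_T$. By symmetry, $2z_T^u=M$. By (4.4), the mean control satisfies
$$r\bar\alpha+P(\bar\alpha+\beta)+2M=0.$$
Using (6.2), we obtain
$$\mathsf aM+\int\theta\beta\,dt=1,\qquad \mathsf a=\frac2{P_0}-1\in[1,3],\qquad \bar\sigma=\frac{r\beta-2M}{\hat R}. \tag{6.3}$$
For $\beta=0$ this gives $M\ge1/3$, which completes the verification of Assumption 4.2.

The variance of a follower solves $\frac d{dt}\mathbb E\tilde X^2=(\theta^2-2\theta)\,\mathbb E\tilde X^2+\bar\sigma^2$. By (6.2), the leader's finite-player cost is therefore given by
$$2J^0=M^2+\int\Big\{\beta_t^2+n_t\Big(\beta_t-\frac{2M}r\Big)^2\Big\}dt,\qquad n_t=\frac{r^2(1+r)P_t^2}{N\hat R_t^3}. \tag{6.4}$$
The limiting cost is obtained by setting $n=0$. With $\lambda_t=n_t/(1+n_t)$, the integrand equals
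$$(1+n_t)\Big(\beta_t-\frac{2\lambda_tM}r\Big)^2+\frac{4\lambda_tM^2}{r^2}.$$
Minimizing under the linear constraint in (6.3) gives the exact formula
$$\frac1{2V_N}=\int\frac{\theta^2}{1+n}\,dt+\frac{\big(\mathsf a+\frac2r\int\theta\lambda\big)^2}{1+\frac4{r^2}\int\lambda}. \tag{6.5}$$

The last term is bounded, since $\int\theta\le\log2$ and $|r|\ge1/4$. Also $n\asymp1/(N\hat R^3)$. Substituting $x=\hat R_t$ in the first term gives
$$\int_{\hat R_0}^{1+r}\frac{dx}{x(1+n)}=\frac13\log\frac1{\tau^{3/2}+1/N}+O(1).$$
For $n=0$ the same integral is $\frac12L+O(1)$. This proves (6.1) and (1).

For $n=0$, the minimizer is
$$\hat\beta=\frac{\theta}{\mathsf a^2+\int\theta^2},\qquad M=\frac{\mathsf a}{\mathsf a^2+\int\theta^2}.$$
Since $r<0$ and $\theta\ge1$, we have $\hat\beta-2M/r\asymp\theta/L$. The extra term in (6.4) is thus of order
$$\frac1{NL^2}\int_{\hat R_0}^{1+r}x^{-4}dx\asymp\frac1{N\tau^{3/2}L^2}.$$
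This proves (3).

For (2), letting $\tau\to0$ in (6.1) gives the lower bound. For the upper bound, consider three ranges.

- If $\tau\le N^{-2/3}$, then $V_N\le(\frac23\log N-K)^{-1}$.
- If $N^{-2/3}\le\tau\le N^{-1/3}$, then (6.1) gives $V_N-V=O(\log^{-2}N)$.
- If $\tau\ge N^{-1/3}$, then (3) gives $V_N-V=O(N^{-1/2})$.

Finally, with shift $-1$ the zero profile is an exact equilibrium with $\eta=0$. Thus $\mathcal E_N(-1)=0$, and (4) follows from Theorem 5.2. ∎

**Remark 6.1.** Assumption 5.3 of [1] requires a lower bound on the followers' costs that is uniform over all leader controls. It fails in this example for every $r<0$. Indeed, take $\beta$ deterministic with $\int\beta=0$, and $\alpha^i=-\beta$ for all $i$. Then $J^i=2+\frac r2\|\beta\|_2^2$, which is unbounded below. Theorem 5.1 does not use that assumption, so it covers this combination of a negative weight and a leader acting on the diffusion.

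## 7 Conclusion

Under the assumptions of Sections 2 to 4, the graphon approximation extends to within $N^{-\gamma}$ of the critical control weight for $\gamma<2/3$, given a discretization error $o(1/\log N)$. For $\gamma>2/3$ it fails for all decentralized approximate equilibria with bounded leader controls, apart from the exceptional initial states of Theorem 5.2.

The general failure is located in a short initial layer, in which the limiting leader relies on an averaging of noise that a finite population cannot provide. In the example it also changes the leader's value by a constant factor and rules out any polynomial rate that is uniform in the weight.

We have not treated the endpoint $\gamma=2/3$ for general coefficients, leaders with controlled diffusion or indefinite weights, or centralized strategies.
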